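# Convex Prior Knowledge versus Kernels for Large-Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge can be given to a support vector machine as constraints on the normal of the separating hyperplane, or it can be built into the kernel. We determine what each approach is worth for every compact convex set of admissible normals, when the data lie in a Euclidean ball and are separable with a margin. Apart from degenerate cases, the best learner needs on the order of $d/\varepsilon$ examples to reach error $\varepsilon$. The best kernel machine, over all kernels, needs $D/\varepsilon$, up to a factor $\log^2(2/\varepsilon)$. The numbers $d$ and $D$ are given by a max–min and a min–max formula in the widths of the prior. We prove that $d\le D\le 4d^2$, and that a cone bounded by $n$ hyperplanes attains the square. We also characterize the priors for which $D$ remains of order $d$ under all linear transformations of the features. For cones defined by $l$ two-sided constraints, semidefinite programming finds a kernel whose complexity is $O(d\log(l+1))$, and this logarithm is necessary.

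## 1 Introduction

When labeled examples are scarce, the accuracy of a classifier depends on what is known about the task in advance. Support vector machines (SVMs) accept such knowledge in two ways. Schölkopf et al. [2] encode it in the kernel and leave the optimization problem alone. Fung et al. [3] keep the kernel and add constraints. Epshteyn and DeJong [1] constrain the rotation of the normal vector, for example by fixing the signs of its coordinates or by confining it to a circular cone. They show that the VC dimension barely registers such constraints, whereas the fat-shattering dimension drops, at some margin, whenever the cone is narrowed.

This leaves two questions. How many examples does a given piece of prior knowledge save? Could a well-chosen kernel have saved just as many? Later work gives upper bounds for particular families of constraints [4,5]. Mendelson and Schechtman ask for the fat-shattering dimension of one symmetric convex body acting on another [6, Question 4.1]. They recast it as a factorization problem, bound it from above by volumes, and evaluate it for $\ell_p$ balls.

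In this work, we answer both questions for all convex priors, symmetric or not, assuming noise-free data with a margin in a Euclidean ball. The Courant–Fischer theorem gives two formulas for the $k$-th axis of an ellipsoid, a max–min and a min–max. For other convex sets they differ. We show that *the max–min governs the best learner, and the min–max governs the best kernel machine*, with constants independent of the dimension, the margin and the prior.

It follows that convex constraints can improve on the best kernel by at most a square root. We identify the priors for which kernels lose only a constant factor in every linear representation of the features. For these priors we also prove a weaker comparison on arbitrary bounded data domains, using a kernel that depends on the unlabeled distribution.

The results separate two priors that [1] treats as interchangeable. The circular cone analyzed there can be replaced by a kernel. Cones of the polyhedral type used to implement it can be as far from every kernel as a convex prior can be.

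## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $B$ for its unit ball, $P_E$ for the orthogonal projection onto $E$, and $h_M(x)=\max_{u\in M}u\cdot x$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We make the usual measurability assumptions.

A *prior* is a nonempty compact convex set $W\subset\mathbb R^n$. The data lie in a set $X\subset\mathbb R^n$, and $X=B$ unless stated otherwise. Fix a margin $\gamma>0$. A *task* is a distribution on $X\times\{-1,1\}$ for which some $\omega\in W$ and $\theta\in\mathbb R$ satisfy $y(\omega\cdot x+\theta)\ge\gamma$ almost surely.

A *rotational prior* is a set $W=\Gamma\cap B$, where $\Gamma$ is a closed convex cone. Shortening a normal only reduces the margin, so this agrees with the unit-normal convention of [1]. The constrained SVM solves

$$\text{minimize }|\omega|^2\quad\text{subject to}\quad\omega\in W,\quad y_i(\omega\cdot x_i+\theta)\ge\gamma,\ i=1,\dots,m.\tag{1}$$

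**Definition 1.** *A kernel machine fixes a kernel $K$ before the sample is drawn and outputs $\operatorname{sign}\big(\sum_{i=1}^m\alpha_iK(x_i,x)+\theta\big)$. The coefficients may be computed from the sample in any way. Let $m(\varepsilon)$ be the least sample size with which some learner has expected error at most $\varepsilon$ on every task. Let $m_{\rm ker}(\varepsilon)$ be the same quantity for kernel machines.*

The kernel may be nonlinear, and both it and the training rule may depend on $W$, $\gamma$ and $m$.

**Definition 2.** *A class of real functions $\gamma$-shatters $x_1,\dots,x_k$ if there are numbers $r_i$ such that every $\sigma\in\{-1,1\}^k$ has a function $f$ in the class with $\sigma_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $k$ is its fat-shattering dimension. For the class $\{x\mapsto\omega\cdot x+\theta:\omega\in W,\ \theta\in\mathbb R\}$ on $X$, we denote it by $\mathrm{fat}_W(\gamma)$.*

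The free offset makes $\mathrm{fat}_W(\gamma)\ge1$. We use four known results.

**Fact 1** [7]. *Some learner has expected error at most $\mathrm{fat}_W(\gamma)/(m+1)$ on every task.* This is the one-inclusion bound for partial concept classes.

**Fact 2** [8,9]. *A learner that returns any feasible point of (1) has expected error at most $\varepsilon<1$ once $m\ge Cv\,\varepsilon^{-1}\log^2(2/\varepsilon)$, where $v=\mathrm{fat}_W(c\gamma)$.*

Indeed, clip the functions to $[-\gamma,\gamma]$, and let $N$ be their sup-norm covering number at radius $\gamma/2$ on $2m$ points. The error exceeds $t$ with probability at most $2N2^{-tm/2}$ [8, Theorem 10.4], and $\log N\le Cv\log^2(2em/v)$ for $m\ge v$ [9, Theorem 4.4].

**Fact 3** [10]. *For $0<t<1$ and any distribution $P$, a class bounded by 1 is covered by $(2/t)^{Cv}$ balls of radius $t$ in $L_2(P)$, where $v$ is its fat-shattering dimension at scale $ct$.*

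**Fact 4** [11, Chapters 6 and 7]. *For each $a\ge1$ there is $c(a)>0$ with the following property. If $M\subset B\subset\mathbb R^k$ is a symmetric convex body with $\operatorname{vol}M\ge a^{-k}\operatorname{vol}B$, then $h_M(x)\ge c(a)|x|$ on some subspace of dimension at least $k/2$.*

This is the volume ratio theorem applied to the polar of $M$, whose volume is bounded by Santaló's inequality. For a cube it gives Kashin's theorem: $|x|_1\ge c\sqrt k\,|x|$ on a subspace of dimension at least $k/2$.

## 3 Problem Formulation and Generalization Error

The uncertainty that a prior leaves about the score of a point $x$ is measured by the seminorm

$$\|x\|_W=\tfrac12\Big(\max_{\omega\in W}\omega\cdot x-\min_{\omega\in W}\omega\cdot x\Big)=h_\Delta(x),\qquad\Delta=\tfrac12(W-W).$$

**Definition 3.** *For $1\le k\le n$, let*

$$b_k=\max_{\dim F=k}\ \min_{x\in F,\,|x|=1}\|x\|_W,\qquad a_k=\min_{\dim E=k-1}\ \max_{x\perp E,\,|x|=1}\|x\|_W,$$

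*and let $a_k=b_k=0$ for $k>n$. Define*

$$d=\min\{k\ge1:b_k<\gamma\sqrt k\},\qquad D=\min\{k\ge1:a_k<\gamma\sqrt k\}.$$

The number $a_k=\min_E\max_{u\in\Delta}\operatorname{dist}(u,E)$ is a Kolmogorov width. Since $F\cap E^\perp\ne\{0\}$, we have $b_k\le a_k$ and $d\le D$. Both sequences are nonincreasing, so for every $j\ge1$,

$$\min\{j,\ b_j^2/\gamma^2\}<d\le1+\max\{j,\ b_j^2/\gamma^2\},\tag{2}$$

and likewise for $a_j$ and $D$. In particular, changing $\gamma$ by a constant factor changes $d$ and $D$ by at most constant factors.

Rotational priors are not centrally symmetric, and a convex body can be wide in all directions without containing a large ball. The following lemma removes this difficulty.

**Lemma 1.** *Let $L\subset\mathbb R^k$ be compact and convex, with $\frac12(L-L)\supset rB$ and $r>0$. There are $z\in L$ and a subspace $F$ of dimension at least $k/2$ such that $P_F(L-z)\supset cr(B\cap F)$.*

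*Proof.* Put $S=\frac12(L-L)$. The Rogers–Shephard inequality $\operatorname{vol}(L-L)\le\binom{2k}k\operatorname{vol}L$ [12] gives $\operatorname{vol}S\le2^k\operatorname{vol}L$. The function $z\mapsto\operatorname{vol}(L\cap(2z-L))$ vanishes outside $L$ and has integral $2^{-k}(\operatorname{vol}L)^2$. Hence, for some $z\in L$, the symmetric body $L_0=(L-z)\cap(z-L)\subset S$ has volume at least $4^{-k}\operatorname{vol}S$.

The function $y\mapsto\operatorname{vol}(L_0\cap(y+rB))$ is even and log-concave, so it is largest at $0$. It vanishes outside $L_0+rB\subset2S$. Integrating it gives

$$\operatorname{vol}(L_0)\operatorname{vol}(rB)\le2^k\operatorname{vol}(S)\operatorname{vol}(L_0\cap rB).$$

Thus $\operatorname{vol}(L_0\cap rB)\ge8^{-k}\operatorname{vol}(rB)$. Apply Fact 4 to $r^{-1}(L_0\cap rB)$. □

The first theorem gives the value of an arbitrary convex prior.

**Theorem 1.** *Let $X=B$. For every prior and margin, $\mathrm{fat}_W(\gamma)\asymp d$. If $d\ge C$ and $\varepsilon\le1/8$, then $m(\varepsilon)\asymp d/\varepsilon$. For every $\varepsilon<1$, the constrained SVM (1) has expected error at most $\varepsilon$ once $m\ge Cd\,\varepsilon^{-1}\log^2(2/\varepsilon)$.*

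*Proof.* First we bound the dimension from above. Suppose that $x_1,\dots,x_{2j}$ are $\gamma$-shattered, and put $z_i=(x_{2i}-x_{2i-1})/2\in B$. For $\sigma\in\{-1,1\}^j$, let $\omega_\sigma$ be the normal of a function realizing the sign $\sigma_i$ at $x_{2i}$ and $-\sigma_i$ at $x_{2i-1}$. The vector $u=(\omega_\sigma-\omega_{-\sigma})/2\in\Delta$ satisfies $\sigma_i\,u\cdot z_i\ge\gamma$, because the offsets and the $r_i$ cancel. Therefore the map $T\alpha=\sum_i\alpha_iz_i$ satisfies

$$\|T\alpha\|_W\ge\gamma|\alpha|_1.$$

In particular, $T$ is injective. Its squared singular values sum to at most $j$, so $|T\alpha|\le2|\alpha|$ on a subspace of dimension at least $3j/4$. Intersect this with Kashin's subspace. On the intersection, which has dimension at least $j/4$,

$$\|T\alpha\|_W\ge c\gamma\sqrt j\,|T\alpha|.$$

Thus $b_{\lceil j/4\rceil}\ge c\gamma\sqrt j$, and (2) gives $j\le Cd$.

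Now we bound the dimension from below. We may assume $k=d-1\ge1$. Since $b_k\ge\gamma\sqrt k$, the projection of $W$ onto some $k$-dimensional subspace satisfies Lemma 1 with $r=\gamma\sqrt k$. Take $z$, $F$ and $c$ from that lemma, and choose $j=\min\{\lfloor c^2k\rfloor,\dim F-1\}$ orthonormal vectors $e_i\in F\cap z^\perp$. For every $\sigma$, some $\omega\in W$ has $P_F(\omega-z)=\gamma\sum_i\sigma_ie_i$, and hence $\omega\cdot e_i=\gamma\sigma_i$. Together with $\mathrm{fat}_W(\gamma)\ge1$, this proves $\mathrm{fat}_W(\gamma)\ge cd$.

The upper bounds on sample size follow from Facts 1 and 2 and from (2). For the lower bound, spread mass $p=8\varepsilon$ evenly on $e_2,\dots,e_j$, put the rest on $e_1$, and choose the labels uniformly at random. Every labeling is a task. Unseen points are misclassified with probability $1/2$, so the expected error is at least $\frac p2\big(1-\frac{mp}{j-1}\big)$. This exceeds $\varepsilon$ whenever $m\le(j-1)/(16\varepsilon)$. □

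To analyze kernels, we extract a well-conditioned system from the prior by the classical maximal-volume argument.

**Lemma 2.** *Suppose $a_k>0$, and let $S$ be either $\Delta$ or $W$. There are $s_1,\dots,s_k\in S$ and vectors $t_1,\dots,t_k$ in their span with $s_i\cdot t_j=\delta_{ij}$ and $|t_j|\le1/a_k$.*

*Proof.* Every subspace of dimension less than $k$ is at distance at least $a_k$ from some $(\omega-\omega')/2\in\Delta$, and therefore from $\omega$ or $\omega'$. Choose $s_1,\dots,s_k\in S$ spanning a parallelepiped of maximal volume. This volume is positive. By maximality, each $s_i$ is at distance at least $a_k$ from the span of the others. That distance is $1/|t_i|$, where $(t_i)$ is the dual basis. □

**Theorem 2.** *Let $X=B$, $D\ge C$ and $\varepsilon\le1/64$. Then*

$$c\,\frac D\varepsilon\le m_{\rm ker}(\varepsilon)\le C\,\frac D\varepsilon\log^2\frac2\varepsilon.$$

*The upper bound holds for all $D$, and is achieved by an unconstrained hard-margin SVM with a linear kernel. The lower bound holds even if the kernel may depend on the distribution of $x$.*

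*Proof.* For the upper bound, there is a subspace of dimension less than $D$ within distance $\gamma\sqrt D$ of every point of $\Delta$. Adjoin one point of $W$ to it. The resulting subspace $E$ has dimension at most $D$, and $\operatorname{dist}(\omega,E)\le r:=2\gamma\sqrt D$ for all $\omega\in W$. Choose $R>0$ with $W\subset RB$, and set

$$K(x,x')=R^2\,P_Ex\cdot P_Ex'+r^2\,P_{E^\perp}x\cdot P_{E^\perp}x'.\tag{3}$$

The SVM with this kernel minimizes $|P_E\omega|^2/R^2+|P_{E^\perp}\omega|^2/r^2$ subject to the margin constraints. This form is at most 2 on $W$, so the solution lies in the ellipsoid $\mathcal E$ on which it is at most 2. Every subspace of dimension $D+1$ meets $E^\perp$, so $b_{D+1}(\mathcal E)^2\le2r^2=8\gamma^2D$. By (2), $d(\mathcal E)\le8D+1$. Theorem 1 and Fact 2, applied to $\mathcal E$, finish this part.

For the lower bound, we combine the span restriction exploited in [14] with a count of sign patterns, as in [13]. Apply Lemma 2 to $W$ with $k=D-1$, and put $j=\lfloor k/2\rfloor$. We may assume $j\ge80$. For $\sigma\in\{-1,1\}^j$, let

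$$x_\sigma=\gamma\sum_{i\le j}\sigma_it_i.$$

The average of $|x_\sigma|^2$ is at most $\gamma^2j/a_k^2\le1/2$. Hence $\Sigma=\{\sigma:x_\sigma\in B\}$ has at least $2^{j-1}$ elements. For each $i\le j$, the normal $s_i\in W$ gives $x_\sigma$ the label $\sigma_i$ with margin $\gamma$.

We claim that if $g_1,\dots,g_j$ belong to a linear space $V$ of functions with $\dim V\le j/20$, then

$$\frac1j\sum_{i=1}^j\Pr_{\sigma\in\Sigma}\big[\operatorname{sign}g_i(x_\sigma)\ne\sigma_i\big]>\frac1{16}.\tag{4}$$

Evaluation at $x_\sigma$ is a linear functional on $V$. By Sauer's lemma, the vector $(\operatorname{sign}g_i(x_\sigma))_{i\le j}$ therefore takes at most $2^{H(1/20)j}$ values, where $H$ is the binary entropy. If (4) fails, at least half of the elements of $\Sigma$ lie within Hamming distance $j/8$ of one of these values. Then

$$2^{j-2}\le2^{(H(1/20)+H(1/8))j}\le2^{0.84j},$$

which is false for $j\ge80$.

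Now draw $x$ uniformly from $\{x_\sigma:\sigma\in\Sigma\}$ with probability $p=64\varepsilon$, and otherwise let it equal one fixed point of this set. The same marginal serves all $j$ targets. If $m\le j/(80p)$, then with probability at least $1/2$, at most $j/40$ sample points come from the uniform component. In that event, the constants and the kernel functions centered at the sample points span a space of dimension at most $j/40+2\le j/20$. This space contains the output whichever target supplied the labels. By (4), some target has expected error at least $p/32>\varepsilon$. □

Theorems 1 and 2 reduce the comparison of constraints with kernels to a comparison of two widths. The width inequality in the next proof is of a type due to Pukhov [15].

**Theorem 3.** *For every prior and margin, $d\le D\le4d^2$. Consequently, if $X=B$, $d\ge C$ and $\varepsilon\le1/64$, then $m_{\rm ker}(\varepsilon)\le C\,m(\varepsilon)^2$.*

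*Proof.* If $a_{2d}=0$, then $D\le2d$. Otherwise, apply Lemma 2 to $\Delta$ with $k=2d$, and put $T\alpha=\sum_i\alpha_it_i$. Since $\pm s_i\in\Delta$,

$$\|T\alpha\|_W\ge|\alpha|_\infty\ge|\alpha|/\sqrt{2d}.$$

The squared singular values of $T$ sum to at most $2d/a_{2d}^2$. Hence $|T\alpha|\le\sqrt2\,|\alpha|/a_{2d}$ on a subspace of dimension $d$, and $b_d\ge a_{2d}/(2\sqrt d)$. It follows that

$$a_{4d^2}\le a_{2d}\le2\sqrt d\,b_d<\gamma\sqrt{4d^2}.$$

The last assertion follows from Theorems 1 and 2, since $\varepsilon\log^2(2/\varepsilon)$ is bounded. □

Section 5 shows that $D$ can be of order $d^2$. We next ask which priors never produce a gap. Learning with $W$ on the ellipsoid $A^TB$ is the same problem as learning with $AW$ on $B$. We therefore define

$$\operatorname{gap}(W)=\sup_{A,\gamma}\frac{D(AW,\gamma)}{d(AW,\gamma)},$$

where $A$ ranges over all $n\times n$ matrices.

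**Definition 4.** *A prior is $\lambda$-round, where $\lambda\ge1$, if every subspace $F$ has a subspace $F'$ of dimension at least $\dim F/\lambda$ on which $N/\lambda\le\|\cdot\|_W\le N$ for some Euclidean seminorm $N$. Let $\lambda(W)$ be the infimum of such $\lambda$.*

This is the weak cotype 2 property of Milman and Pisier [16], applied to $\|\cdot\|_W$. Inequalities such as (5) below are familiar in that theory [11, Chapter 10], and we include a direct proof.

**Theorem 4.** *For every prior, $\lambda(W)/4\le\operatorname{gap}(W)\le5\lambda(W)^4$. Thus a family of priors has bounded gap if and only if it is uniformly round.*

*Proof.* Suppose $W$ is $\lambda$-round. Then so is $AW$, because $\|x\|_{AW}=\|A^Tx\|_W$ and a suitable subspace of $A^TF$ can be pulled back to $F$. So it suffices to consider $A=I$.

If $a_k>0$, apply Lemma 2 to $\Delta$, let $F$ be the span of the $s_i$, and take $F'$ and $N$ from Definition 4. Since $\|\cdot\|_W$ is a norm on $F$, we can write $N(x)=|Mx|$ with $M$ positive definite on $F'$. The inequality $|s_i\cdot x|\le N(x)$ on $F'$ gives $|M^{-1}P_{F'}s_i|\le1$. Since $\sum_is_it_i^T=P_F$,

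$$\operatorname{tr}M^{-1}=\sum_it_i\cdot M^{-1}P_{F'}s_i\le k/a_k.$$

At least half of the eigenvalues of $M$ are therefore at least $a_k/(2\lambda)$. Restricting to their eigenvectors yields

$$b_{\lceil k/(2\lambda)\rceil}\ge\frac{a_k}{2\lambda^2}.\tag{5}$$

If $D>1$, take $k=D-1$. Then (2) gives $d>(D-1)/(4\lambda^4)$, so $D\le5\lambda^4d$.

Conversely, put $g=\operatorname{gap}(W)$, and let $\dim F=k\ge1$. We may assume that $\|\cdot\|_W$ is a norm on $F$, since its null space can be split off and adjoined to $F'$ afterwards. Take $A=A_0P_F$, with $A_0$ invertible on $F$, so that the ellipsoid of least volume containing $A\Delta$ is $B\cap F$. John's theorem gives unit vectors $u_i\in A\Delta$ and weights $p_i\ge0$ with $\sum_ip_iu_iu_i^T=P_F$ and $\sum_ip_i=k$.

Put $j=\lceil k/2\rceil$. Every subspace $E$ of dimension $j-1$ satisfies $\sum_ip_i\operatorname{dist}(u_i,E)^2\ge k/2$, so $a_j(AW)\ge1/\sqrt2$. At margin $\gamma=1/\sqrt{2j}$, the prior $AW$ thus has $D>j$ and $d>j/g$.

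If $d=1$, then $k<2g$, and any line in $F$ serves as $F'$. Otherwise $d-1\ge j/(2g)\ge k/(4g)$, and there is a subspace $G$ of dimension $d-1$ on which

$$\frac{|x|}{2\sqrt g}\le\gamma\sqrt{d-1}\,|x|\le\|A^Tx\|_W\le|x|.$$

Take $F'=A^TG\subset F$ and $N(A^Tx)=|x|$. This shows that $W$ is $4g$-round. □

Roundness also has consequences for domains that are not ellipsoids, such as sets of binary feature vectors. The comparison loses a logarithm and a factor in the margin, and the kernel depends on the unlabeled distribution.

**Theorem 5.** *Let $W$ be $\lambda$-round, and let $X$ be any bounded set with $|\omega\cdot x|\le1$ on $W\times X$. Let $\gamma,\varepsilon\in(0,1)$ and $t=\gamma\sqrt\varepsilon/(12\lambda^2)$. Then there is an integer*

$$k\le C\lambda\,\mathrm{fat}_W(ct)\log(2/t)$$

*with the following property. For every distribution $P$ on $X$, a kernel machine with a linear kernel of rank at most $k$, depending on $P$, has expected error at most $\varepsilon$ on every task with marginal $P$ once $m\ge Ck/\varepsilon^2$.*

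*Proof.* Put $A=(\mathbb E_P\,xx^T)^{1/2}$, so that $|A\omega|$ is the $L_2(P)$ norm of $\omega\cdot x$. By Fact 3, $AW$ is covered by $N$ balls of radius $t$, where $\log N\le C\,\mathrm{fat}_W(ct)\log(2/t)$. Then $A\Delta$ is covered by $N^2$ such balls. Some $j$-dimensional projection of $A\Delta$ contains a ball of radius $b_j(AW)$, so comparing volumes gives

$$(b_j(AW)/t)^j\le N^2.\tag{6}$$

Take $j=\lfloor2\log_2N\rfloor+1$ and $k=\lceil2\lambda j\rceil$. Then $b_j(AW)\le2t$, and (5) gives $a_k(AW)\le4\lambda^2t$.

As in Theorem 2, $AW$ lies within distance $8\lambda^2t$ of a subspace of dimension at most $k$. After projecting onto the range of $A$, we can write this subspace as $AE$ with $\dim E\le k$. Every $\omega\in W$ then has an $\omega'\in E$ with $\mathbb E_P(\omega\cdot x-\omega'\cdot x)^2\le\gamma^2\varepsilon/2$. By Chebyshev's inequality, some halfspace with normal in $E$ has error at most $\varepsilon/2$.

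These halfspaces have VC dimension at most $k+1$, so empirical risk minimization has expected excess error at most $C\sqrt{k/m}$. Its normal can be taken in the span of the $P_Ex_i$. It is therefore a kernel machine for $K(x,x')=P_Ex\cdot P_Ex'$. □

## 4 Implementation

The kernel (3) requires a subspace that approximates the prior well. We now compute one for rotational priors of the form

$$W=\{\omega\in B:\ |A_j\omega|\le v\cdot\omega,\ j=1,\dots,l\},\qquad|v|=1,\quad A_jv=0.\tag{7}$$

We call these constraints *two-sided*, because each restricts opposite deviations from the orientation $v$ equally. They include circular cones around $v$ and pairs of linear constraints symmetric about $v$.

Put $Q_0=I$, $Q_j=A_j^TA_j$ and $Z=\{u:u^TQ_ju\le1,\ 0\le j\le l\}$. Then

$$W\subset Z,\qquad\Delta\subset Z\subset4\Delta.\tag{8}$$

For the last inclusion, write $u\in Z$ as $\alpha v+u'$ with $u'\perp v$. The points $0$, $v$ and $(v\pm u')/2$ lie in $W$, so $\alpha v/2$ and $u'/2$ lie in $\Delta$.

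For $k=1,\dots,n$, solve

$$\mu_k=\max_{p\ge0,\ \sum_jp_j=1}\ \frac1k\Big(\text{sum of the $k$ smallest eigenvalues of }\sum_{j=0}^lp_jQ_j\Big).\tag{9}$$

Each of these problems is a semidefinite program of size polynomial in $n$ and $l$. Let $k^*$ be the least $k$ with $\mu_k^{-1/2}<\gamma\sqrt k$, and let $E$ be spanned by the lowest $k^*-1$ eigenvectors of the corresponding optimal matrix. If there is no such $k$, put $k^*=n+1$ and $E=\mathbb R^n$. Train an ordinary SVM with the kernel (3), using $R=1$ and $r=2\gamma\sqrt{k^*}$.

**Theorem 6.** *For the prior (7) and $X=B$,*

$$d\le D\le k^*\le Cd\log(l+1).$$

*The resulting SVM has expected error at most $\varepsilon<1$ once $m\ge Ck^*\varepsilon^{-1}\log^2(2/\varepsilon)$. Moreover, $\lambda(W)\le C\log(l+1)$.*

*Proof.* The $k$-th smallest eigenvalue of an optimal matrix in (9) is at least $\mu_k$. So every $u\in Z$ is within $\mu_k^{-1/2}$ of the span of its lowest $k-1$ eigenvectors. By (8), $a_k\le\mu_k^{-1/2}$ and $D\le k^*$. The upper bound of Theorem 2 applies with $k^*$ in place of $D$.

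We claim that for $6\le k\le n$,

$$b_{\lceil k/512\rceil}\ge\frac c{\sqrt{\mu_k\log(l+1)}}\ge\frac{c\,a_k}{\sqrt{\log(l+1)}}.\tag{10}$$

The proof adapts the randomized rounding of [17]. The sum of the $k$ smallest eigenvalues of $Q$ is the minimum of $\operatorname{tr}(QY)$ over $0\preceq Y\preceq I$ with $\operatorname{tr}Y=k$. By the minimax theorem, one such $Y$ satisfies $\operatorname{tr}(Q_jY)\le k\mu_k$ for every $j$.

Let $q(u)=\max_ju^TQ_ju$, and let $u\sim N(0,Y/k)$. Each $u^TQ_ju$ is a combination of independent squared standard Gaussians whose nonnegative weights sum to at most $\mu_k$. Hence $\mathbb E\exp(u^TQ_ju/(4\mu_k))\le\sqrt2$, and

$$\mathbb E\,q(u)\le\tau^2:=4\mu_k\log\big(\sqrt2(l+1)\big).$$

Let the columns of $G$ be $k$ independent copies of $u$, put $S=G^TG$, and let $\xi\sim N(0,I_k)$. Using $\operatorname{tr}Y^2\le k$, we get

$$\mathbb E\operatorname{tr}S=k,\quad\operatorname{Var}(\operatorname{tr}S)\le2,\quad\mathbb E\operatorname{tr}S^2\le4k,\quad\mathbb E\,q(G\xi)\le k\tau^2.$$

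By the inequalities of Chebyshev and Markov, some $G$ has $\operatorname{tr}S\ge k/2$, $\operatorname{tr}S^2\le16k$ and $\mathbb E_\xi\,q(G\xi)\le4k\tau^2$. Fix this $G$.

The eigenvalues of $S$ that are at least $1/4$ sum to at least $k/4$. By Cauchy–Schwarz, there are at least $k/256$ of them. Let $F$ be the span of their eigenvectors. Jensen's inequality gives $\mathbb E\,q(GP_F\xi)\le4k\tau^2$, so the mean of $q(G\alpha)$ over the unit ball of $F$ is at most $1024\tau^2$. The symmetric convex set

$$M=\{\alpha\in F\cap B:\ G\alpha\in64\tau Z\}$$

therefore fills at least half of that ball. By Fact 4, $h_M(\beta)\ge c|\beta|$ on a subspace $F'\subset F$ of dimension at least $k/512$.

The map $G^T$ sends $GF$ bijectively onto $F$, with $|G^Tx|\ge|x|/2$. On the preimage of $F'$,

$$4\|x\|_W\ge h_Z(x)\ge\frac{h_M(G^Tx)}{64\tau}\ge\frac{c|x|}\tau.$$

This proves (10). If $k^*>6$, take $k=k^*-1$ and apply (2) to get $k^*\le Cd\log(l+1)$. For $k^*\le6$ that bound is trivial.

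The proof of (10) used only that $\Delta\subset Z\subset4\Delta$ and that $Q_0$ is positive definite. So the inequality between $b_{\lceil k/512\rceil}$ and $a_k$ holds for $AW$ whenever $A$ is invertible, and by continuity for every $A$. Hence $\operatorname{gap}(W)\le C\log(l+1)$, and Theorem 4 bounds $\lambda(W)$. □

In particular, (9) estimates the fat-shattering dimension of any prior of the form (7), within a logarithmic factor, before any data are collected.

## 5 Examples

We evaluate the formulas for five rotational priors, with $X=B$, $n\ge2$ and $\gamma\le1$. Two elementary observations are used.

(i) Every $k$-dimensional subspace contains a nonzero $x$ with $|x|_\infty\le|x|/\sqrt k$. Any vertex of its intersection with the cube has this property.

(ii) Among $N$ orthonormal vectors, one is at distance at least $1/\sqrt2$ from any given subspace of dimension at most $N/2$. This follows by averaging the squared distances.

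**Sign constraints.** If all weights are nonnegative, then $\|x\|_W=(|x_+|+|x_-|)/2\asymp|x|$. Hence $d\asymp D\asymp\min\{n,\gamma^{-2}\}$, as with no prior. In the worst case, knowing every sign saves only a constant factor.

**Circular cones.** For the constraint $v\cdot\omega\ge\rho|\omega|$ with $|v|=1$ and $0\le\rho<1$, we have $\|x\|_W=\sqrt{1-\rho^2}\,|x|$ on $v^\perp$. Therefore

$$d\asymp D\asymp1+\min\{n,\ (1-\rho^2)/\gamma^2\}.$$

This quantifies Theorem 2 of [1] and shows that a kernel captures the same benefit.

**Cones bounded by $n$ hyperplanes.** Let $v=(1,\dots,1)/\sqrt n$ with $n\ge\gamma^{-2}$, and let $\Gamma$ be generated by the vectors $e_i+v$. Its facets have normals $e_i-v/(1+\sqrt n)$. It is thus obtained by tilting the coordinate hyperplanes toward $v$, as in [1, Section 4].

If $\sum_ip_i(e_i+v)\in W$ with $p_i\ge0$, then taking the inner product with $v$ shows $\sum_ip_i\le1$. So $\|x\|_W\le|x|_\infty$ on $v^\perp$, and (i) gives $b_k\le(k-1)^{-1/2}$. On the other hand, $(e_i+v)/4\in\Delta$. Applying (ii) to $E+\mathbb Rv$ gives $a_k\ge1/6$ for $k\le n/2$. Thus

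$$d\le\frac1\gamma+2,\qquad D>\frac1{36\gamma^2}.$$

The inequality $D\le4d^2$ is therefore sharp up to its constant. No kernel gains more than a constant factor in $D$ from this prior, while imposing it as a constraint gains a square root.

**Many two-sided constraints.** Let $l$ be large, $N=\lceil\log_2l\rceil^2$ and $\gamma=N^{-1/2}$. By [18], there are $s_1,\dots,s_l\in\{-1,1\}^N$ whose symmetric convex hull contains $c\big([-1,1]^N\cap\sqrt{\log(l/N)}\,B\big)$. Identify $v^\perp$ with $\mathbb R^N$ and impose $|s_j\cdot\omega|\le v\cdot\omega$.

By polarity, $\|x\|_W\le C\max\{|x|_\infty,|x|/\sqrt{\log l}\}$ on $v^\perp$, so (i) gives $d\le C\log l$. The coordinate vectors lie in $Z\subset4\Delta$, so (ii) gives $D>N/36$. Hence $D/d\ge c\log l$, and the logarithm in Theorem 6 is necessary.

**Ranked features.** Suppose an expert asserts that $\omega_1\ge\dots\ge\omega_n\ge0$. Let $n=2^L-1$ and $L\le\gamma^{-2}\le\sqrt n$. Then

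$$d\asymp(L/\gamma)^{2/3},\qquad D\asymp\sqrt L/\gamma.\tag{11}$$

To prove this, let $s\le2^{\lfloor L/2\rfloor}$ be a power of two. Split each block $I_j=[2^j,2^{j+1})$, $0\le j<L$, into $s$ equal intervals, or into singletons if $2^j<s$.

For the upper bounds, note that $\sum_j2^j\omega_{2^j}^2\le3$ on $W$. Approximating $\omega$ by a constant on each interval gives $a_{Ls+1}\le\sqrt{3/s}$. Next, round the numbers $2^{j/2}\omega_{2^j}$ up to multiples of $L^{-1/2}$, which leaves $e^{CL}$ possibilities. Monotone functions with values in $[0,1]$ have an $L_2$ cover of radius $1/s$ and size $e^{Cs}$ under any distribution [19, Theorem 2.7.5]. Applying this in each block covers $W$ by $e^{CLs}$ balls of radius $3/s$. As in (6), $b_k\le6/s$ for $k\ge CLs$.

For the lower bounds, let $f_{jt}$ be the normalized indicators of the intervals in the blocks with $j\ge\lfloor L/2\rfloor$. There are at least $Ls/2$ of them. An interval is a difference of two prefixes, so $\sum\alpha_{jt}f_{jt}$ is a difference of two nonnegative nonincreasing vectors. Both are bounded coordinatewise by

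$$\sum_j\sqrt{s/2^j}\,\Big(\sum_t|\alpha_{jt}|\Big)\mathbf 1_{[1,2^{j+1})}.$$

The vectors $2^{-j/2}\mathbf 1_{[1,2^{j+1})}$ have inner products at most $2\cdot2^{-|j-j'|/2}$. So the squared norm of this bound is at most $Cs\sum_j(\sum_t|\alpha_{jt}|)^2$. Hence $\Delta$ contains each $cf_{jt}/\sqrt s$, and also the cube $|\alpha_{jt}|\le cs^{-3/2}L^{-1/2}$. By (ii) and Kashin's theorem, $a_k\ge c/\sqrt s$ and $b_k\ge c/s$ for $k=\lceil Ls/4\rceil$.

Now (11) follows from (2), with $s\asymp(\gamma^2L)^{-1/3}$ for $d$ and $s\asymp(\gamma^2L)^{-1/2}$ for $D$.

## 6 Conclusions

For data separable with a margin in a Euclidean ball, two widths determine what a convex prior is worth to the best learner and to the best kernel machine. The resulting complexities differ by at most a square. They are comparable in every linear representation of the features exactly when the prior is round. We have not removed the factor $\log^2(2/\varepsilon)$ from Theorem 2, and we have not treated label noise.

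The bound by a square needs both convexity and a restriction on the domain. The counting argument (4) forces kernel machines to use $\Omega(n)$ examples for the nonconvex set of $n$ coordinate vectors at margin $n^{-1/2}$ on the ball. It does the same for the $\ell_1$ ball at margin 1 on the cube. In both cases $O(\log n)$ examples suffice for an unrestricted learner at constant accuracy.

Related work includes separations of kernels from other learners for particular classes [13,14,20], and fat-shattering estimates for kernel ellipsoids [21]. The closest analogue of our comparison is in Gaussian estimation. There, linear estimators are known to be nearly minimax over quadratically convex orthosymmetric sets [22], and within logarithmic factors over symmetric polytopes [23] and intersections of ellipsoids [24]. Theorem 6 is a classification counterpart of the last two results. Those studies concern squared loss and linear estimators, and do not give the sample complexity of classification or lower bounds against arbitrary kernels.
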